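# Every Representation-Independent Update of a Set of Probabilities Is a Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which rules for updating a set $\mathcal P$ of probability distributions are *representation independent*, in van Fraassen's sense that the result does not depend on how finely the possible worlds are described. We determine all of them. Each is given by a game against a bookie who receives a signal, picks a member of $\mathcal P$, and may censor outcomes. Conversely, every such game gives a representation-independent rule. No other axiom is needed. It follows that every such rule, except ignoring the observation, sometimes leaves a minimax agent worse off than ignoring it. We also use the classification to answer a question of Grünwald and Halpern, by axiomatizing $\mathcal C$-conditioning. Under natural assumptions, exactly two rules depend only on the information received: conditioning on it and ignoring it.

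## 1 INTRODUCTION

Consider an agent whose beliefs are given by a set $\mathcal P$ of probability distributions, and who has just seen the value of a random variable $X$. What should her new set be? She could condition every member of $\mathcal P$ [Walley 1991], condition only the members that made the observation most likely [Gilboa and Schmeidler 1993], or do something in between [Cheng 2022]. If she uses the minimax criterion, she may even do best to keep $\mathcal P$ as it is.

For a single distribution, a symmetry argument settles the matter. If the agent becomes certain of what she saw, and her update is unaffected by a finer description of the world, then she must condition [Hughes and van Fraassen 1985; van Fraassen 1987]. Grove and Halpern [1998] showed that this argument fails for sets: many quite different rules pass both tests. They recovered conditioning by adding five postulates. One of them says that a set is updated one member at a time, which excludes every rule that compares the members. The class of rules that symmetry itself allows was left undescribed.

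Grünwald and Halpern [2008, 2011] (GH below) took another route. They let a bookie choose the distribution, either before or after he learns $X$. In the second game the agent should condition. In the first she should sometimes ignore $X$. Both rules are instances of *$\mathcal C$-conditioning*, in which an agent who sees $x$ conditions on a set $\mathcal C(x)$ containing $x$. GH suggested that games should explain other ways of updating as well. They ended their 2008 paper by asking whether their update notions have an axiomatization like van Fraassen's.

We show that the two routes lead to the same rules. Our main result, Theorem 3.3, is that a rule is representation independent if and only if it is given by a game against a bookie. The game is determined by what $\mathcal P$ says about $X$ and by the value observed. It does not depend on the other variables or on the loss function. A rule can differ from conditioning in only a few ways: it can change the weights of the values of $X$, restrict the bookie's choice of marginal for $X$, give him partial information, or let him censor outcomes.

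The theorem lets us prove statements about all representation-independent rules at once. When the distribution of $X$ is known, the rules that keep single distributions single are classified exactly by the bookie's information (Theorem 4.1). No rule other than ignoring is always at least as good as ignoring (Theorem 4.2). Finally, we obtain the axiomatizations that GH asked for (Theorems 5.1 and 5.2). These assume neither that the agent becomes certain of her observation nor that she updates one distribution at a time.

Several earlier results are close to ours. For a single distribution and a constant $X$, Theorem 3.3 is a finite version of Kusuoka's [2001] representation of law-invariant coherent risk measures. Wang and Ziegel [2021] characterize risk measures based on a fixed finite set of distributions. Fadina, Liu, and Wang [2024] let the set vary, and give axioms under which it is evaluated one member at a time. Our games average over slices of a convex set, as in the fiber polytopes of Billera and Sturmfels [1992]. The classification is similar in spirit to that of operations on convex bodies by Gardner, Hug, and Weil [2013]. Gilboa and Schmeidler [1993], Pires [2002], and Cheng [2022] characterize particular update rules by axioms on preferences. We know of no earlier description of the whole class.

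## 2 NOTATION AND DEFINITIONS

**Preliminaries:** All sample spaces are finite, and $\Delta(\Omega)$ is the set of distributions on $\Omega$. A *setting* consists of a space $\Omega$, a nonempty closed convex set $\mathcal P\subseteq\Delta(\Omega)$, and a map $X:\Omega\to\mathcal X$ into a finite set. GH take $\Omega=\mathcal X\times\mathcal Y$. Passing to the closed convex hull does not affect minimax decisions.

We write $P_X$ for the distribution of $X$ under $P$, and call $\mathcal P_X=\{P_X:P\in\mathcal P\}$ the *marginal set*. We abbreviate $P\mid X=z$ to $P|z$. An event $B$ is *positive* if $P(B)>0$ for all $P\in\mathcal P$. In that case $\mathcal P|B=\{P|B:P\in\mathcal P\}$ is again closed and convex.

**Update Rules:** An *update rule* $\Pi$ assigns a nonempty closed convex set $\Pi(\mathcal P,X,x)\subseteq\Delta(\Omega)$ to each setting and each $x$ for which $X=x$ is positive. The pair $(\mathcal X,x)$ is the *type* of the observation. A rule is *$\mathcal C$-conditioning* if each type has a set $\mathcal C(x)$, with $x\in\mathcal C(x)\subseteq\mathcal X$, such that
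$$\Pi(\mathcal P,X,x)=\mathcal P\mid X\in\mathcal C(x).$$
*Conditioning* is the case $\mathcal C(x)=\{x\}$, and *ignoring* is the case $\mathcal C(x)=\mathcal X$.

**Axioms:** For $f:\Omega\to\Omega'$, let $f\mathcal P$ be the set of images of members of $\mathcal P$.

- **A1 (representation independence).** For all $f:\Omega\to\Omega'$ and $X':\Omega'\to\mathcal X$, we have $f\,\Pi(\mathcal P,X'\circ f,x)=\Pi(f\mathcal P,X',x)$.
- **A2 (precision).** $\Pi(\{P\},X,x)$ is a singleton.
- **A3 (fair coins).** If $Y$ is a fair coin independent of $X$ under every member of $\mathcal P$, then $Y$ is fair under every member of $\Pi(\mathcal P,X,x)$.

For surjective $f$, A1 is van Fraassen's axiom as formulated by Grove and Halpern. We also allow inclusions, so adding impossible worlds changes nothing. In particular, an event that is null under all of $\mathcal P$ stays null. The main theorem uses only A1.

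## 3 A GAME FOR EVERY UPDATE RULE

Fix $\mathcal X$ and a marginal set $K\subseteq\Delta(\mathcal X)$.

**Definition 3.1:** A *signal* is a pair $s=(m,\nu)$, where $m\in K$ and $\nu$ is a finitely supported distribution on pairs $(z,\alpha)$ with $m(z)>0$ and $0<\alpha\le1$. A *protocol* is a finitely additive probability on all sets of signals. A *game* is a nonempty set $M$ of protocols. Given a setting with $\mathcal P_X=K$, it is played as follows.

1. The bookie chooses $\mu\in M$.
2. Nature draws $(m,\nu)$ from $\mu$ and shows it to the bookie.
3. The bookie chooses $P\in\mathcal P$ with $P_X=m$.
4. Nature draws $(z,\alpha)$ from $\nu$.
5. The bookie chooses $Q\in\Delta(\Omega)$ with $\alpha Q\le P|z$.
6. The agent, who sees none of this, chooses an action $a$. She loses $L(\omega,a)$ to the bookie, where $\omega$ is drawn from $Q$.

Let $G_M(\mathcal P)$ be the closed convex hull of the distributions of $\omega$ that the bookie can bring about. ∎

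Step 5 is censoring. The bookie inspects a draw from $P|z$ and may demand a new one, but he must accept each draw with probability at least $\alpha$. If $\alpha=1$, he has no choice. The observed value $x$ will determine which game is played. We must allow $z\ne x$ in order to include rules such as ignoring.

For every loss function, the agent's minimax actions in the game are her minimax actions with respect to $G_M(\mathcal P)$. Let $\mathrm{ES}_\alpha(R,g)=\max\{E_Q[g]:\alpha Q\le R\}$, the expected shortfall of $g$. Then
$$\max_{Q\in G_M(\mathcal P)}E_Q[g]=\sup_{\mu\in M}\int h_{\mathcal P,g}\,d\mu, \tag{1}$$
where
$$h_{\mathcal P,g}(m,\nu)=\max_{P\in\mathcal P:\,P_X=m}\ \sum_{z,\alpha}\nu(z,\alpha)\,\mathrm{ES}_\alpha(P|z,g).$$

**Example 3.2:** Take $\alpha=1$, and let the bookie choose any $m\in K$.

- If $z=x$, we get conditioning. This is the game of GH in which the bookie moves after the observation.
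- If $z$ is drawn from $m$, we get ignoring.
- If $z$ is drawn from $m|\mathcal C(x)$, we get $\mathcal C$-conditioning.

With $z=x$, allowing only those $m$ that maximize $m(x)$ gives maximum-likelihood updating. Cheng's intermediate rules use protocols with two signals. ∎

**Theorem 3.3:** *An update rule $\Pi$ satisfies A1 if and only if, for every type $(\mathcal X,x)$ and every marginal set $K$ for which $X=x$ is positive, there is a game $M$ such that*
$$\Pi(\mathcal P,X,x)=G_M(\mathcal P)$$
*in all settings with $\mathcal P_X=K$.*

All proofs are in the appendix. The difficulty here is that A1 relates two sets only when one is an image of the other. We show that any inequality between the functions $h_{\mathcal P,g}$ can be realized, up to a small error, as a pointwise inequality on one large space that projects onto all the sets involved. The rule must then respect the inequality, and the Hahn–Banach theorem supplies the protocols.

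**Corollary 3.4:** *Let $\Pi$ satisfy A1. Fix a type and a marginal set $K$, and consider the settings with that marginal set.*

*(a) If $\mathcal P\subseteq\mathcal P'$, then $\Pi(\mathcal P,X,x)\subseteq\Pi(\mathcal P',X,x)$.*

*(b) A3 holds if and only if the game can be chosen with $\alpha=1$ always.*

*(c) The updated sets always give $X=x$ probability 1 if and only if the game can be chosen with $z=x$ always.*

*(d) On any finite list of settings, the rule is approximated arbitrarily well, in Hausdorff distance, by a game with finitely many protocols and signals.*

By (d), finite additivity serves only to include limits of ordinary finite games.

## 4 THE BOOKIE'S INFORMATION & THE COST OF UPDATING

Suppose that $X$ has a known distribution $m$. Under A2, the classification then becomes a one-to-one correspondence.

An *experiment with mean $w$* is a Borel probability $\mu$ on $\Delta(\operatorname{supp}m)$ with mean $w$. It is the distribution of the bookie's posterior about $z$. As in Blackwell [1953], $\mu$ is *less informative* than $\mu'$ if $\int\phi\,d\mu\le\int\phi\,d\mu'$ for all continuous convex $\phi$. An *information class* is a nonempty, weakly closed, convex set of experiments with a common mean that contains every experiment less informative than one of its members.

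**Theorem 4.1:** *Let $\Pi$ satisfy A1 and A2, and fix a type and a distribution $m$ with $m(x)>0$. There is a unique information class $M$ such that, whenever $\mathcal P_X=\{m\}$,*
$$\max_{Q\in\Pi(\mathcal P,X,x)}E_Q[g]=\max_{\mu\in M}\int\max_{P\in\mathcal P}\sum_z v(z)E_{P|z}[g]\;d\mu(v). \tag{2}$$
*Every information class arises in this way. One such rule is contained in another on all these settings if and only if its class is contained in the other's.*

If $w$ is the common mean, a single distribution $P$ is updated to $\sum_zw(z)P|z$, which is Jeffrey's rule. Once $w$ is fixed, all that remains to be chosen is what the bookie may know. If $w$ is concentrated on $x$, there is nothing for him to learn, and the rule is conditioning.

For an illustration, take Walley's two fair coins $X$ and $Y$ with unknown dependence, and let $w$ be uniform. A bookie who can guess $X$ with probability $q\ge1/2$ turns the probability $1/2$ of heads for $Y$ into the interval $[1-q,q]$. Thus the amount of dilation measures his information.

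For a Bayesian, a free observation never hurts [Good 1967]. GH showed that it can hurt a minimax agent who conditions, and Gong and Meng [2021] found anomalies in the familiar alternatives. No representation-independent rule escapes the problem.

**Theorem 4.2:** *Let $\Pi$ satisfy A1, and let all members of $K$ have full support. Suppose that $\Pi$ changes some set with marginal set $K$. Then there are a set $\mathcal R\subseteq\Delta(\mathcal X\times\mathcal Y)$ with marginal set $K$ and a two-action loss function depending only on $Y$ with the following property. Every decision rule that acts minimax with respect to the updated sets has strictly larger worst-case expected loss under $\mathcal R$ than some constant decision rule.*

Ignoring is itself suboptimal when $Y=X$ and $|\mathcal X|\ge2$. So no representation-independent rule always produces a priori minimax-optimal decisions.

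## 5 AXIOMATIZING $\mathcal C$-CONDITIONING

We now consider successive observations. Each of the following axioms includes the requirement that the iterated updates in it are defined.

- **A4 (order).** If $\{X=x,X'=x'\}$ is positive, then updating on $X=x$ and on $X'=x'$ gives the same set in either order.
- **A5 (repetition).** Updating twice on $X=x$ gives the same set as updating once.

A rule is *responsive* if it changes at least one single distribution.

**Theorem 5.1:** *A responsive update rule satisfies A1, A2, A4, and A5 if and only if it is $\mathcal C$-conditioning.*

The axioms do not say that the agent becomes certain of anything. Nor do they prevent $\mathcal C(x)$ from depending on $\mathcal P$, or the rule from discarding members of $\mathcal P$. All of this follows.

None of A2, A4, and A5 can be dropped. The convex hull of $\mathcal P$ and $\mathcal P\mid X=x$ violates only A2. Maximum-likelihood updating violates only A4. Doubling the weight of $X=x$ and renormalizing violates only A5.

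In their formal definition, GH require the sets $\mathcal C(x)$ to partition $\mathcal X$. This is exactly what their notion of calibration adds. They show that partitions give calibrated rules. Conversely, if $X$ is uniform and $Y=X$, calibration says that $\mathcal C(x)=\{x':\mathcal C(x')=\mathcal C(x)\}$.

The sets $\mathcal C(x)$ depend on the names given to the observations. The last axiom says that only their content matters.

- **A6 (information).** Suppose that $X''$ induces the same partition of $\Omega$ as the pair $(X,X')$, and that $\{X''=x''\}=\{X=x,X'=x'\}$ is positive. Then updating on $X=x$ and then on $X'=x'$ gives $\Pi(\mathcal P,X'',x'')$.

This implies A4 and A5. Taking $X=X'$ shows that the update depends only on the partition and the observed cell. The next result does not assume responsiveness.

**Theorem 5.2:** *Exactly two update rules satisfy A1, A2, A3, and A6: conditioning and ignoring.*

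## 6 DISCUSSION

An agent who accepts van Fraassen's symmetry acts as though she faced a bookie, whether or not one exists. Choosing an update rule amounts to deciding what that bookie knows and what he may do. Requiring consistency across observations removes almost all of this freedom, and leaves the rules that GH singled out. The a priori minimax strategy is different: by Theorem 4.2, it has no axiomatization as an update rule that includes A1. Procedures that preserve a priori optimality, such as those of Hanany and Klibanoff [2007] and Lim and Park [2026], use the decision problem as an extra input.

Our results concern closed convex sets on finite spaces, whereas Grove and Halpern allow arbitrary sets and empty updates. The proof of Theorem 3.3 does not use positivity of the observed event, but the proofs for Section 5 do. We do not know whether responsiveness can be dropped from Theorem 5.1, or A3 from Theorem 5.2.

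## APPENDIX: PROOFS

Write $\operatorname{osc}g=\max g-\min g$. We use the following standard facts.

- **(F1)** $\mathrm{ES}_\alpha(R,g)$ is the mean of the top $\alpha$-fraction of the quantile function of $g$ under $R$. It equals $\min_c\{c+E_R(g-c)_+/\alpha\}$, with $c$ ranging over the values of $g$. So it is concave and continuous in $R$.
- **(F2)** $0\le\mathrm{ES}_\alpha(R,g)-E_R[g]\le(1-\alpha)\operatorname{osc}g$.
- **(F3)** If $R(B)=p\le1/2$, then $\mathrm{ES}_\alpha(R,1_B)=\min(1,p/\alpha)\ge p+(1-\alpha)p$.
- **(F4)** Consider a family of continuous concave functions on a compact convex set. If each finite convex combination is nonnegative somewhere, then all the functions are nonnegative at a common point. This follows from the minimax theorem and compactness.
- **(F5)** Let $Z$ and $W$ be finitely valued random variables. If the expected shortfall of $Z$ is at most that of $W$ at every level, they can be coupled so that $Z\le E[W\mid Z]$ [Strassen 1965; Shaked and Shanthikumar 2007, Section 4.A].

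### A.1 Proofs for Section 3

**Lemma A.1:** *Let $R_i\in\Delta(\Omega_i)$ and $g_i:\Omega_i\to\mathbb R$ for $0\le i\le r$, and put $D=\sum_{i\ge1}\operatorname{osc}g_i$. Suppose that $\mathrm{ES}_\alpha(R_0,g_0)\le\sum_{i\ge1}\mathrm{ES}_\alpha(R_i,g_i)$ for all $\alpha$. For every $n$, there are jointly distributed $\omega_0\sim R_0$ and $\omega_{ij}\sim R_i$ ($1\le i\le r$, $1\le j\le n$) such that, with probability 1,*
$$g_0(\omega_0)\le\frac1n\sum_{i,j}g_i(\omega_{ij})+\frac Dn.$$

**Proof:** Generate $\xi=(\omega_1,\dots,\omega_r)$ from one uniform variable, so that $\omega_i\sim R_i$ and each $g_i(\omega_i)$ is a nondecreasing function of that variable. By (F1), the expected shortfall of $W(\xi)=\sum_ig_i(\omega_i)$ is $\sum_i\mathrm{ES}_\alpha(R_i,g_i)$. Use (F5) to couple the values of $g_0$ and $W$, and draw $\omega_0$ and $\xi$ independently given their respective values. Then $g_0(\omega_0)\le E[W(\xi)\mid\omega_0]$.

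Given $\omega_0$, represent the conditional distribution of $\xi$ by a step function $\xi(u)$ on $[0,1)$ along which $W$ is nondecreasing. For a uniform $U$, put $\xi_j=\xi(U+j/n\bmod1)$; this is systematic sampling. Each $\xi_j$ has the conditional distribution of $\xi$. One sample point lies in each interval $[(k-1)/n,k/n)$, so the average of the $W(\xi_j)$ is within $D/n$ of $E[W(\xi)\mid\omega_0]$. Let $\omega_{ij}$ be coordinate $i$ of $\xi_j$. ∎

Fix a rule satisfying A1, a type, and $K$. A *test* is a setting with marginal set $K$ together with a function $g$. Associate with it the function $h=h_{\mathcal P,g}$ and the number
$$F=\max\{E_Q[g]:Q\in\Pi(\mathcal P,X,x)\}.$$

**Lemma A.2:** *If tests $(\Omega_i,\mathcal P_i,X_i,g_i)$, $0\le i\le r$, satisfy $h_0\le h_1+\dots+h_r$, then $F_0\le F_1+\dots+F_r$.*

**Proof:** Fix $P_0\in\mathcal P_0$, with marginal $m$. Consider the compact convex set of tuples $(P_1,\dots,P_r)$ in which each $P_i\in\mathcal P_i$ has marginal $m$. On it, $P_i\mapsto P_i|z$ is linear. So for $m(z)>0$ the functions
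$$\sum_{i\ge1}\mathrm{ES}_\alpha(P_i|z,g_i)-\mathrm{ES}_\alpha(P_0|z,g_0)$$
are concave and continuous. Their combination with weights $\nu(z,\alpha)$ has maximum at least $\sum_{i\ge1}h_i(m,\nu)-h_0(m,\nu)\ge0$. By (F4), a single tuple makes them all nonnegative.

Now draw $z$ from $m$ and apply Lemma A.1 to the distributions $P_i|z$. This gives a coupling of $\omega_0\sim P_0$ and $\omega_{ij}\sim P_i$ in which all coordinates have the same value of $X$ and the inequality of Lemma A.1 holds.

Let $\Omega^*$ consist of the tuples $(\omega_0,(\omega_{ij}))$ whose coordinates have a common value $X^*$ of $X$ and satisfy
$$g_0(\omega_0)\le\frac1n\sum_{i,j}g_i(\omega_{ij})+\frac{2D}n. \tag{3}$$
Let $\mathcal P^*$ consist of all distributions on $\Omega^*$ under which $\omega_0$ has a distribution in $\mathcal P_0$ and each $\omega_{ij}$ has a distribution in $\mathcal P_i$. This set is closed and convex.

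We claim that each coordinate maps $\mathcal P^*$ *onto* the corresponding set. For $\omega_0$, we have just shown this. For $\omega_{ij}$, take any $P\in\mathcal P_i$. Since all the tests have marginal set $K$, some $P_0\in\mathcal P_0$ has the same marginal as $P$. In the coupling for $P_0$, redraw only $\omega_{ij}$, from $P|z$. This changes the average in (3) by at most $D/n$. The result therefore lies in $\mathcal P^*$, and it has $\omega_{ij}\sim P$.

By A1, each coordinate maps $\Pi(\mathcal P^*,X^*,x)$ onto the corresponding set $\Pi(\mathcal P_i,X_i,x)$. Choose a member of $\Pi(\mathcal P^*,X^*,x)$ under which $g_0$ has expectation $F_0$. Taking expectations in (3) gives $F_0\le\sum_{i\ge1}F_i+2D/n$. Let $n\to\infty$. ∎

**Proof of Theorem 3.3:** By (F1), $h_{\mathcal P,g\circ f}=h_{f\mathcal P,g}$. A closed convex set is determined by its upper expectations, so (1) shows that games satisfy A1.

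Conversely, assume A1. For a bounded function $\phi$ on signals, define
$$p(\phi)=\inf\{F_1+\dots+F_r:\phi\le h_1+\dots+h_r\},$$
where the infimum is over finite nonempty lists of tests. A test with constant $g=c$ has $h=F=c$. Lemma A.2 therefore gives $\inf\phi\le p(\phi)\le\sup\phi$. It also gives $p(h)=F$ for every test. Concatenating lists and scaling the functions $g_i$ shows that $p$ is sublinear.

Let $M$ be the set of linear functionals dominated by $p$. Each satisfies $\mu(\phi)\le\sup\phi$ for all $\phi$, and so is integration against a finitely additive probability. By the Hahn–Banach theorem, $p(\phi)=\max_{\mu\in M}\mu(\phi)$. Hence $F=\max_{\mu\in M}\int h\,d\mu$ for every test. By (1), $\Pi(\mathcal P,X,x)=G_M(\mathcal P)$. ∎

For a signal $s=(m,\nu)$, put $c(s)=E_\nu[1-\alpha]$. Call a game *uncensored* if $\int c\,d\mu=0$ for all its protocols. By (F2), setting every $\alpha$ to 1 does not change the rule given by an uncensored game.

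**Lemma A.3:** *Consider a setting with marginal set $K$ and an event $H$. Suppose that each $m\in K$ is the marginal of a member of $\mathcal P$ under which $H$ has probability $1/2$ and is independent of $X$. If $H$ has upper probability $1/2$ in $G_M(\mathcal P)$, then $M$ is uncensored.*

**Proof:** By (F3), $h_{\mathcal P,1_H}\ge(1+c)/2$. Apply (1). ∎

**Proof of Corollary 3.4:** Part (a) follows from (1). For (b), games with $\alpha=1$ clearly satisfy A3. For the converse, apply Lemma A.3 to the product of $K$ with a fair coin.

For (c), the function $g=1_{X\ne x}$ has $h(m,\nu)=\nu(z\ne x)$. If this integrates to zero, we may replace every $z$ by $x$, since doing so changes any $h_{\mathcal P,g}$ by at most $\nu(z\ne x)\operatorname{osc}g$. The converse is immediate.

For (d), upper expectations are 1-Lipschitz in $g$, so it suffices to approximate finitely many tests $1,\dots,N$. The vectors $\int(h_1,\dots,h_N)\,d\mu$ lie in the closed convex hull of the bounded range of $(h_1,\dots,h_N)$. Choose a finite net of these vectors, and approximate each by a finite convex combination of points of that range. ∎

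### A.2 Proofs for Section 4

**Proof of Theorem 4.1:** Let $P$ be the product of $m$ with a fair coin. Its update is a single distribution by A2, and is invariant under flipping the coin by A1. By Lemma A.3, the game is uncensored. A signal thus reduces to the distribution $v$ of $z$, and $h$ becomes the integrand in (2). This integrand is continuous and convex in $v$. By the Riesz representation theorem, we may replace the protocols by Borel probabilities. Applying A2 to $\{m\}$ on $\Omega=\mathcal X$ shows that they have a common mean.

Enlarge this set to all experiments with that mean that satisfy $\int h\,d\mu\le F$ for every test. The result is an information class satisfying (2). Conversely, any information class defines a game, by extending its members to finitely additive probabilities on all sets. For a singleton $\mathcal P$ the integrand is linear in $v$, so A2 holds.

Now let classes $M$ and $M'$ give rules with $\Pi\subseteq\Pi'$, and let $\mu\in M$. Every function $\phi(v)=\max_{j\in J}\sum_za_j(z)v(z)$, with $J$ finite, is an integrand in (2): take $\mathcal P=\{m\otimes q:q\in\Delta(J)\}$ and $g(z,j)=a_j(z)$. Hence $\int\phi\,d\mu\le\max_{\mu'\in M'}\int\phi\,d\mu'$.

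These functions form a convex cone. By (F4), one $\mu'\in M'$ satisfies $\int\phi\,d\mu\le\int\phi\,d\mu'$ for all of them. They are uniformly dense in the continuous convex functions, so $\mu$ is less informative than $\mu'$, and $\mu\in M'$. Thus $\Pi\subseteq\Pi'$ implies $M\subseteq M'$, which also gives uniqueness. The reverse implication is clear from (2). ∎

**Proof of Theorem 4.2:** Call a set $\mathcal R\subseteq\Delta(\mathcal X\times\mathcal Y)$ with marginal set $K$ *neutral* if, for some $m\in K$, it contains $m\otimes q$ for all $q\in\mathcal R_Y$.

Suppose first that $\Pi(\mathcal R,X,x)_Y\ne\mathcal R_Y$ for some neutral $\mathcal R$ and some $x$. Then some $g(Y)$ has upper expectation $u$ before the update and $u'\ne u$ after it. Choose $c$ strictly between $u$ and $u'$. Let one action have loss $g$, and the other constant loss $c$. A constant decision rule achieves worst-case loss $\min(u,c)$.

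Let $q\in\mathcal R_Y$ attain $u$. Under $m\otimes q$, both actions have expected loss at least $\min(u,c)$ at every observation. The unique minimax action after observing $x$ has expected loss $\max(u,c)$. Since $m(x)>0$, the theorem follows in this case.

Otherwise, the update preserves $\mathcal R_Y$ for all neutral sets. We show that it then changes no set with marginal set $K$, contrary to the hypothesis. Given such a set $\mathcal P$, embed it in $\Delta(\mathcal X\times\Omega)$ by $\omega\mapsto(X(\omega),\omega)$. Its convex hull with $\{m\otimes P:P\in\mathcal P\}$, for any $m\in K$, is neutral and has $\Omega$-marginal $\mathcal P$. By A1 and Corollary 3.4(a), $\Pi(\mathcal P,X,x)\subseteq\mathcal P$.

For the reverse inclusion, take $P_0\in\mathcal P$. Let $\mathcal S$ be the convex hull of $P_0\otimes\delta_1$ and $\{P\otimes\delta_0:P\in\mathcal P\}$, on $\Omega\times\{0,1\}$. Its image on $\mathcal X\times\{0,1\}$ is neutral. So some member of $\Pi(\mathcal S,X,x)$ gives the label 1 probability 1. Since $\Pi(\mathcal S,X,x)\subseteq\mathcal S$, that member is $P_0\otimes\delta_1$. Projecting onto $\Omega$ gives $P_0\in\Pi(\mathcal P,X,x)$. ∎

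### A.3 Proof of Theorem 5.1

It is immediate that $\mathcal C$-conditioning satisfies the axioms. We prove the converse in three steps.

**Step 1: single distributions.** This step uses the link between commutativity and Bayes factors found by Field [1978] and Wagner [2002].

Fix a type. By Theorem 4.1, the update of a distribution $P$ with marginal $m$ is proportional to $\ell_m(X)P$, for some $\ell_m\ge0$ on $\operatorname{supp}m$. By A5, $X=x$ remains positive, so we can normalize to $\ell_m(x)=1$.

Let $P$ be a distribution on $\mathcal X\times\mathcal X'$ with $P(x,x')>0$ and first marginal $m$. Let $\tilde m$ be its first marginal after updating on $X'=x'$. Comparing the odds of $(z,x')$ to $(x,x')$ in the two orders of A4 gives
$$\ell_m(z)=\ell_{\tilde m}(z)\quad\text{whenever }P(z,x')>0. \tag{4}$$

By responsiveness, some type $(\mathcal X',x')$ updates some marginal $m'$ to $w'\ne m'$. Write $\ell'$ for its function, and put $\psi=w'/m'-1$. Then $E_{m'}\psi=0$ and $E_{w'}\psi>0$. For $\tilde m$ close to $m$ and with the same support, let $X'\sim m'$ and
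$$P(z\mid z')=m(z)+(\tilde m(z)-m(z))\,\psi(z')/E_{w'}\psi.$$
The marginal of $X$ is $m$ before the update on $X'$ and $\tilde m$ after it. By (4), $\ell_m$ is locally constant among distributions with a given support. So for every type, $\ell_m$ depends only on $\operatorname{supp}m$.

If $\ell'$ had no zero, $w'$ would have the same support as $m'$. Then A5 would give $\ell'^2=\ell'$, so $\ell'\equiv1$, a contradiction. Hence $\ell'(z_0)=0$ for some $z_0\in\operatorname{supp}m'$. Keeping the support fixed, we may assume that $m'(z_0)\ge1-1/|\mathcal X|$.

Let $m_0$ be uniform on $\mathcal X$, and let $\tilde m$ be any distribution with $\tilde m(x)>0$. Give $X$ the conditional distribution $\tilde m$ at each value of $X'$ other than $z_0$. Choose its distribution at $z_0$ so that its marginal is $m_0$. By (4), $\ell_{\tilde m}$ is the restriction of $\ell=\ell_{m_0}$. Now A5 gives $\ell^2=\ell$. So single distributions are updated by $\mathcal C$-conditioning, with $\mathcal C(x)=\{z:\ell(z)=1\}$.

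**Step 2: events.** Keep the type $(\mathcal X',x')$ and the value $z_0\notin\mathcal C(x')$. For a positive event $B$, let $U(\mathcal P,B)$ be the update on the variable that equals $x'$ on $B$ and $z_0$ elsewhere. Its marginal set is determined by the interval $J=\{P(B):P\in\mathcal P\}$, the *range* of $B$. Call $J$ *good* if $U(\mathcal P,B)=\mathcal P|B$ whenever the range is $J$. One-point intervals are good by Theorem 4.1. We show that all intervals are good.

*(i) Rescaling.* Let $B$ have range $J$, and let $J/k\subseteq(0,1]$. Add two points $b_0,b_1$ to $\Omega$, and extend each $P\in\mathcal P$ to
$$P^+=\frac{P+P(B)\delta_{b_0}+(k-P(B))\delta_{b_1}}{1+k}.$$
Both $\Omega$ and $B^+=B\cup\{b_1\}$ have one-point ranges. By A1 and A4,
$$U(\mathcal P,B)=U(\mathcal P^+|\Omega,B^+)=U(\mathcal P^+|B^+,\Omega).$$
Null events stay null, so this set is concentrated on $\Omega\cap B^+=B$. In the last expression, $\Omega$ has range $J/k$. Hence goodness depends only on the ratio $\max J/\min J$.

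By Corollary 3.4(c), we may take $z=x'$ in all the games for $U$. Also, for positive events $C\subseteq B$, A4 and the goodness of $\{1\}$ give
$$U(U(\mathcal P,B),C)=U(U(\mathcal P,C),B)=U(\mathcal P,C). \tag{5}$$

*(ii) Some nondegenerate interval has an uncensored game.* Take $J=[a,b]$ with $0<a<b\le1$, and $t\in J$. Use a space with a label $\theta\in\{1,2,3\}$, events $C\subseteq B$, and a coin. Under $P_1,P_2,P_3$, respectively, the label is $1,2,3$ and $B$ has probability $a,b,t$. Under all three, $C$ has probability $a/2$, and the coin is fair and independent of the rest. Let $\mathcal P$ be their convex hull, let $\mathcal Q=U(\mathcal P,B)$, and let $J'$ be the range of $C$ under $\mathcal Q$. By (5),
$$U(\mathcal Q,C)=\mathcal P|C. \tag{6}$$

By A1, $\mathcal Q$ is invariant under flipping the coin. Averaging each member with its flip shows that Lemma A.3 applies. So the game for $J'$ is uncensored.

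For $P\in\mathcal P$ we have $a/2\le P(C|B)\le1/2$. By (F2) and (F3), $h_{\mathcal P,1_C}+h_{\mathcal P,-1_C}\ge ac/2$ in the game for $J$. If that game is not uncensored, then $J'$ is therefore nondegenerate. So either $J$ or $J'$ is as required.

*(iii) Such an interval is good.* Let $J=[a,b]$ be nondegenerate with an uncensored game. A signal now reduces to a value $u\in J$ for the probability of $B$. So $U(\mathcal R,B)\subseteq\mathcal R|B$ whenever the range is $J$.

Run the construction in (ii) for this $J$ and any $t\in J$. The analogous inclusion holds for $J'$. By (6), there is a $P\in\mathcal P$ with $P|B\in\mathcal Q$ and $P|C=P_3|C$. This forces $P=P_3$, so $\theta=3$ has upper probability 1 in $\mathcal Q$. On the other hand, any $P\in\mathcal P$ with $P(B)=u$ satisfies
$$P(\theta\ne3\mid B)\ge a\,P(\theta\ne3)\ge a|u-t|.$$
By (1), $\inf_\mu\int|u-t|\,d\mu=0$.

Now let $B$ have range $J$ under any set $\mathcal R$, and let $R\in\mathcal R$ have $R(B)=t$. Mix $R$ with a member that gives $B$ probability $a$ or $b$. This shows that $h_{\mathcal R,g}(u)\ge E_{R|B}[g]-\kappa|u-t|$ for a constant $\kappa$ independent of $u$. By (1), $R|B\in U(\mathcal R,B)$. Since $t$ was arbitrary, $J$ is good.

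*(iv) If the ratio $\rho>1$ is good, so is every ratio up to $\rho^2$.* By (i), it suffices to treat an event $C$ whose range contains $1/\rho$ and lies in $[1/\rho^2,1]$. Put $I=[1/\rho,1]$. Adjoin a new event $B\supseteq C$ to the space. Let $\mathcal P^+$ consist of all extensions of members of $\mathcal P$ with $P(B)\in I$ and $P(C|B)\in I$. These constraints are linear.

Every factorization of $P(C)$ into two members of $I$ is realized by some extension. So $\mathcal P^+$ projects onto $\mathcal P$. Taking $P(C)=1/\rho$ shows that both $P(B)$ and $P(C|B)$ range over all of $I$. By (5), $U(\mathcal P^+,C)=\mathcal P^+|C$, and A1 gives $U(\mathcal P,C)=\mathcal P|C$.

Iterating (iv) shows that $U$ is conditioning.

**Step 3: arbitrary observations.** Fix a type and write $T=\Pi(\cdot,X,x)$. By A4 and Step 2,
$$T(\mathcal P|B)=T(\mathcal P)|B\quad\text{whenever }B\cap\{X=x\}\text{ is positive}. \tag{7}$$
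Let $M$ be the information class for the uniform marginal $m_0$. Its mean is $w=m_0|\mathcal C(x)$.

Let $\mathcal P$ consist of the distributions with $X\sim m_0$ and an independent event $B$ of probability between $1/2$ and 1. By (7), $X$ has distribution $w$ given $B$ under every member of $T(\mathcal P)$. So $g=1_B(1_{X=z}-w(z))$ has upper expectation 0. Its integrand in (2) is $\frac34d+\frac14|d|$, where $d=v(z)-w(z)$. Since $\int d\,d\mu=0$, we get $\int|d|\,d\mu=0$ for all $z$ and all $\mu\in M$. Thus $M=\{\delta_w\}$, and $T$ is $\mathcal C$-conditioning on all sets with marginal set $\{m_0\}$.

For an arbitrary setting, adjoin a disjoint copy of $\mathcal X$ to $\Omega$, on which $X$ is the identity. Let $P^+$ equal $P/|\mathcal X|$ on $\Omega$ and $m_0-P_X/|\mathcal X|$ on the copy. Then $\mathcal P^+$ has marginal set $\{m_0\}$. By A1 and (7),
$$T(\mathcal P)=T(\mathcal P^+|\Omega)=T(\mathcal P^+)|\Omega=\mathcal P\mid X\in\mathcal C(x).\qquad∎$$

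### A.4 Proof of Theorem 5.2

Conditioning and ignoring clearly satisfy the axioms. Conversely, let $\Pi$ satisfy them.

If $\Pi$ is responsive, it is $\mathcal C$-conditioning, and $z_0\notin\mathcal C(x')$ for some type. Take any type $(\mathcal X,x)$ and any $z\ne x$. On a two-point space, the variables with values $(x,z)$ and $(x',z_0)$ induce the same partition and the same observed cell. By A6, $z\notin\mathcal C(x)$. So $\Pi$ is conditioning.

Suppose now that $\Pi$ is not responsive. By A6, every observation is a sequence of observations of $\pm1$-valued variables with observed value 1. So it suffices to show that these updates, written $T_X$, change nothing.

Call a $\pm1$-valued variable $V$ *balanced* if it has mean 0 under all members of the set. For balanced $V$, Theorem 4.1 describes $T_V$ by experiments on the bookie's posterior mean $d\in[-1,1]$ of $V$, with $\int d\,d\mu=0$. If he answers $d$ with $P_d$, the resulting distribution is
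$$\int(1+dV)P_d\,d\mu(d). \tag{8}$$
In particular, $V$ stays balanced.

*Case 1: all these experiments are concentrated at 0.* Then updates on balanced variables change nothing. Given $\mathcal P$ and $X$, adjoin an independent fair coin $V$ to obtain $\mathcal P^+$. As in a one-time pad, $V$ and $VX$ are both balanced, and together they carry the same information as $(V,X)$. By A6,
$$T_X\mathcal P^+=T_XT_V\mathcal P^+=T_{VX}T_V\mathcal P^+=\mathcal P^+.$$
By A1, $T_X\mathcal P=\mathcal P$. So $\Pi$ is ignoring.

*Case 2: some experiment has $\sigma=\int d^2\,d\mu>0$.* We derive a contradiction. Let $P_{t,c}$ be the distribution of $(V,X)$ with $E[V]=0$, $E[X]=t$, and $E[VX]=c$. Identify a marginal of $X$ with its mean $t$. For a compact interval $J\subset(-1,1)$, let $r_J(t)$ be the distance from $t$ to the nearer endpoint of $J$. We first claim that every protocol in the game for $T_X$ with marginal set $J$ satisfies
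$$\int r_J\,d\mu=0. \tag{9}$$

Take $\mathcal P=\{P_{t,0}:t\in J\}$. By A3, $VX$ is balanced in $T_X\mathcal P$. It is therefore balanced in $T_{VX}T_X\mathcal P$, which equals $T_XT_V\mathcal P$ by A6.

By (8), the marginal set of $X$ in $T_V\mathcal P$ is $J$. Answering $d$ with $P_{t+r_J(t)d,\,0}$ shows that $T_V\mathcal P$ contains $P_{t,\sigma r_J(t)}$. Under this distribution, $E[VX\mid X=z]\ge\sigma r_J(t)/2$ for both values of $z$. Applying (1) to $T_V\mathcal P$ and $g=VX$ proves (9).

Now choose $0<\epsilon<\sigma/2$. Let $\mathcal P$ be the convex hull of $P_{\pm\epsilon,0}$, carrying the label 0, and $P_{0,\pm1/2}$, carrying the label 1. Let $H$ be the event that the label is 1.

First update on $X$, whose marginal set is $J=[-\epsilon,\epsilon]$. A member of $\mathcal P$ with mean $t$ has $P(H)\le r_J(t)/\epsilon$, and hence $P(H\mid X=z)\le4r_J(t)/\epsilon$. The game is uncensored by A3. So (9) shows that $H$ is null in $T_X\mathcal P$, and therefore in $T_VT_X\mathcal P$.

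Next use the other order. Let $J_1\subset(-1,1)$ be the marginal set of $X$ in $T_V\mathcal P$. Answering $d$ with $P_{0,\pm d/2}$ shows that $J_1\supseteq[-\sigma/2,\sigma/2]$.

In $\mathcal P$, given $V$ and the label 0, the mean of $X$ lies in $[-\epsilon,\epsilon]$. Given $V$ and the label 1, each value of $X$ has probability at least $1/4$. Both properties survive the reweighting and mixing in (8). So every $Q\in T_V\mathcal P$ with $E_Q[X]=t$ satisfies, for both $z$,
$$Q(H\mid X=z)\ge\frac{Q(H)}4\ge\frac{|t|-\epsilon}4\ge\frac{\sigma/2-\epsilon-r_{J_1}(t)}4.$$
By (1) and (9), $H$ has positive upper probability in $T_XT_V\mathcal P$. This contradicts A4. ∎
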